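# Minimisation Anomalies in Antichain Algorithms for Refinement Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement checkers commonly minimise their inputs before exploring them. Laveaux, Groote and Willemse give antichain algorithms for trace, stable failures and failures-divergences refinement, and report that minimising the specification modulo divergence-preserving branching bisimilarity never slowed these down on their benchmarks. We determine when this observation can be turned into a guarantee. For breadth-first search with a fixed transition order, minimising the specification never adds an iteration. The other three combinations of search strategy and minimised input admit exponential slowdowns. For instance, merging two deadlock states of a specification with $n+1$ states can raise the number of depth-first iterations from $O(n^2)$ to at least $2^{n-3}$, where both bounds hold for every transition order. Unless $\mathsf P=\mathsf{NP}$, no algorithm can make up for what minimisation removes: there are failing refinements that every depth-first run refutes in polynomial time, and whose minimised versions no correct checker refutes in polynomial time.

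## 1. Introduction

Refinement expresses that an implementation exhibits only behaviour that its specification allows. For the models of CSP [Ros10] it is decided by exploring pairs that consist of a set of specification states and an implementation state. There can be exponentially many such pairs, and two techniques are widely used to keep their number down. *Antichain* algorithms [WDHR06, ACH+10, WSS+12] skip a pair when a smaller one has been seen. *Minimisation* merges equivalent states before the exploration starts.

Laveaux, Groote and Willemse [LGW21] combine the two. They correct the antichain algorithms of Wang *et al.* [WSS+12], and they insert a pair into the antichain *early*, when it is discovered, rather than *late*, when it is expanded. For depth-first search, they show that this can reduce the number of membership tests by a factor proportional to the number of actions. They also minimise the specification modulo divergence-preserving branching bisimilarity, which often helped and never hurt in their measurements [LGW21, Section 6.3]. Both measures give the algorithm more opportunities for pruning, so one may hope to prove that neither can do much harm. We show how far this is true.

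We measure the number of iterations, and do not charge for minimisation itself. For the algorithms of [LGW21] the outcome is as follows.

| | Minimising the specification | Minimising the implementation |
|---|---|---|
| **Breadth-first** | never more iterations, for a fixed transition order | from $O(n^2)$ to at least $2^{n-3}$ | 
| **Depth-first** | from $O(n^2)$ to at least $2^{n-3}$ | from $O(n^2)$ to at least $2^{n-3}$ |

Here $n$ is the number of states of the minimised specification. Following Graham [Gra69], we call these slowdowns *anomalies*. Our examples are valid refinements over seven actions, in all three semantics, and their bounds hold for *every* order in which outgoing transitions are handled (Theorem 4.1). The lower bound is within a factor $O(n^2)$ of the total number of pairs. The same construction shows that, for depth-first search, early insertion can be exponentially better than late insertion and also exponentially worse (Theorem 4.2).

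Our main result is that the anomalies cannot be repaired by a better algorithm for the minimised instance, unless $\mathsf P=\mathsf{NP}$. Redundant states can store a solution to a satisfiability problem in such a way that every run is steered towards it, and minimisation erases this solution (Theorem 5.1). For failing refinements the resulting lower bound applies to all correct checkers. For valid refinements it applies to the antichain algorithm with any rule for selecting the next pair. As a consequence, a checker that is polynomially competitive with depth-first search, and is at most polynomially slowed down by minimising the specification, exists if and only if $\mathsf P=\mathsf{NP}$ (Corollary 5.6).

The closest earlier work is that of Ibaraki [Iba77]. He observed that a stronger dominance relation can make a branch-and-bound algorithm less efficient, and identified classes of algorithms for which it cannot. Our positive result (Theorem 3.2) is of the latter kind, and we claim little novelty for its argument. Herbreteau and Tran [HT15] show that the search order can have an exponential effect on subsumption in timed automata, and Torralba [Tor21] studies the expansion order of A* under dominance pruning. Fisler and Vardi [FV02] find that bisimulation minimisation does not pay off in symbolic invariant checking, but there the cause is the cost of minimising. We are not aware of an earlier example in which minimisation lengthens an antichain exploration, nor of a proof that such a loss cannot be recovered.

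**Outline.** Section 2 recalls the algorithms and collects properties of their runs. Section 3 proves the guarantee for breadth-first search. Section 4 presents the exponential anomalies, and Section 5 the hardness of minimised instances.

## 2. Preliminaries

### 2.1. Labelled Transition Systems

A *labelled transition system* (LTS) $\mathcal L$ has a finite set of states, an initial state, and transitions $s\xrightarrow{\alpha}t$ with $\alpha\in\mathit{Act}\cup\{\tau\}$. We write $|\mathcal L|$ for its number of states. For $\rho\in\mathit{Act}^*$, we write $s\overset{\rho}{\Longrightarrow}t$ if some path from $s$ to $t$ spells $\rho$ once its $\tau$'s are deleted. Then $\rho$ is a *weak trace* of $s$.

A state *diverges* if it starts an infinite $\tau$-path, and is *stable* if it has no $\tau$-transition. The *refusals* of a stable state are the sets of actions none of which it enables. The refusals of a set $U$ of states are those of its stable members. A *failure* of $s$ is a pair $(\rho,Y)$ such that $s\overset{\rho}{\Longrightarrow}t$ for a stable state $t$ with refusal $Y$.

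A symmetric relation $R$ is a *branching bisimulation* if $s\,R\,t$ and $s\xrightarrow{\alpha}s'$ imply that either $\alpha=\tau$ and $s'R\,t$, or $t\overset{\epsilon}{\Longrightarrow}t''\xrightarrow{\alpha}t'$ with $s\,R\,t''$ and $s'R\,t'$. The *divergence-preserving* variant [vGLT09] adds a condition on infinite $\tau$-paths, which is vacuous for all LTSs that we construct. We call states, or LTSs, *equivalent* if they are divergence-preserving branching bisimilar. The quotient of the reachable part of $\mathcal L$ is denoted by $\min(\mathcal L)$, and the class of $s$ by $[s]$. We use the following standard facts; see [vGLT09] and [LGW21, Section 6.3].

**Proposition 2.1.**

1. Strongly bisimilar LTSs are equivalent, and equivalent LTSs have isomorphic quotients.
2. Every reachable state $s$ is equivalent to $[s]$, and $\{[t]\mid s\overset{\rho}{\Longrightarrow}t\}=\{C\mid [s]\overset{\rho}{\Longrightarrow}C\}$ for all $\rho$.
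3. Equivalent states have the same weak traces and failures, and one diverges if and only if the other does.

An LTS is *minimal* if it is isomorphic to its quotient. This is the case if all its states are reachable and have pairwise different sets of weak traces.

### 2.2. Antichain Algorithms

An *instance* $(\mathcal S,\mathcal I)$ consists of a specification $\mathcal S$ and an implementation $\mathcal I$. Throughout, $\mathcal S\sqsubseteq\mathcal I$ denotes any one of trace, stable failures and failures-divergences refinement.

A *pair* $x=(U,s)$ consists of a set $U$ of states of $\mathcal S$ and a state $s$ of $\mathcal I$. Pairs are ordered by $(U,s)\le(V,t)$ if and only if $s=t$ and $U\subseteq V$. The *initial pair* $x_{\mathrm{init}}$ consists of the $\tau$-closure of the initial state of $\mathcal S$ and the initial state of $\mathcal I$.

The pair $x=(U,s)$ is *chaotic* if the semantics is failures-divergences and some state in $U$ diverges. A chaotic pair has no successors. Any other pair has a *successor* $x\cdot\theta=(U',s')$ for each transition $\theta=(s\xrightarrow{\alpha}s')$. Here $U'=U$ if $\alpha=\tau$, and otherwise $U'=\{u'\mid\exists u\in U: u\overset{\alpha}{\Longrightarrow}u'\}$. A pair is *reachable* if it is obtained from $x_{\mathrm{init}}$ by taking successors, and its *distance* is the least number of steps needed.

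A pair $(U,s)$ that is not chaotic is *rejected* if one of the following holds:

- it has a successor whose first component is empty;
- the semantics is not trace semantics, $s$ is stable, and $s$ has a refusal that $U$ does not have;
- the semantics is failures-divergences and $s$ diverges.

The following characterisation is all we need to know about refinement.

**Theorem 2.2** ([LGW21, Section 3]). $\mathcal S\sqsubseteq\mathcal I$ holds if and only if no reachable pair is rejected.

The algorithms that we study have a common shape.

**Algorithm 1.** Antichain-based refinement checking.

```
push the initial pair onto working
while working is not empty do
    pop a pair x from working
    if x is rejected then return false
    for each successor y of x, in some order, do
        if y is not covered then push y onto working
return true
```

With *early insertion*, $y$ is *covered* if some pair $x'\le y$ has been pushed before. This gives Algorithms 4–6 of [LGW21], which store the minimal pushed pairs in an antichain. With *late insertion*, $y$ is covered if some pair $x'\le y$ has been popped before. For $\tau$-free implementations and divergence-free specifications, this gives the algorithms of [WSS+12] as presented in [LGW21, Algorithms 1–3]. In both variants, a pair above a popped pair is covered, and a covered pair lies above a pushed pair.

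A *run* is an execution of Algorithm 1, and its *length* is its number of iterations. The order of the successors may be chosen anew in each iteration. A run is *depth-first* if *working* is a stack and *breadth-first* if it is a FIFO queue. Runs use early insertion unless we say otherwise.

### 2.3. Properties of Runs

The first lemma is immediate from the definitions.

**Lemma 2.3.** Let $x\le y$, where $y$ is not chaotic. Then $x$ is not chaotic, and $x\cdot\theta\le y\cdot\theta$ for every outgoing transition $\theta$. If $y$ is rejected, then so is $x$.

Call a set $C$ of pairs *closed* if no member is rejected, and both $x_{\mathrm{init}}$ and all successors of members lie above members of $C$.

**Lemma 2.4.** If $C$ is closed, then every reachable pair lies above a member of $C$, and the refinement holds. The pairs pushed by a run that returns true form a closed set, whatever rule is used to select pairs from *working*.

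*Proof.* The first statement follows from Lemma 2.3, by induction on the distance, and from Theorem 2.2. In a run that returns true, each pushed pair is popped and is not rejected, and each of its successors is pushed or covered. ∎

Suppose that an iteration of a depth-first run pops $x$. The *excursion* of $x$ consists of this iteration and the following ones, until all stack entries pushed since have been popped. Apart from $x$, only pairs pushed during the excursion are popped during it. A reachable pair is *undominated* if no other reachable pair lies below it. The first part of the next lemma adapts the white-path theorem [CLRS09].

**Lemma 2.5.** Consider a depth-first run with early or late insertion.

1. Suppose that the run returns true. Let $x_0,\dots,x_k$ be pairs, each a successor of the previous one. If $x_1,\dots,x_k$ are undominated and have not been pushed when $x_0$ is popped, then they are all popped during the excursion of $x_0$.
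2. If the run pushes $P$ distinct pairs, then its length is at most $P$ with early insertion, and at most $1+\Delta P$ with late insertion. Here $\Delta$ is the maximal out-degree of $\mathcal I$.

*Proof.* (1) When $x_{i-1}$ is popped during the excursion, $x_i$ is pushed or covered. If it is covered, then $x_i$ itself has been pushed, necessarily during the excursion. In both cases it is popped during the excursion.

(2) With early insertion no pair is pushed twice. With late insertion, a pair $x$ is not pushed after it has first been popped. Any other copy of $x$ is therefore popped after the first excursion of $x$, when all successors of $x$ are covered. So at most $P$ iterations push anything. ∎

In a breadth-first run, give $x_{\mathrm{init}}$ *depth* $0$, and give depth $\ell+1$ to the pairs pushed while expanding a pair of depth $\ell$. Pairs are pushed and popped in order of depth, and the depth of a pair is at least its distance.

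**Lemma 2.6.** When a breadth-first run pops a pair of distance at least $\ell$, all pairs of distance at most $\ell$ are covered.

*Proof.* At that moment all pairs of depth less than $\ell$ have been expanded. By Lemma 2.3 and induction on $j\le\ell$, every pair of distance $j$ lies above a pushed pair of depth at most $j$. ∎

## 3. Breadth-First Search on a Minimised Specification

We first relate the pairs of $(\mathcal S,\mathcal I)$ to those of $(\min(\mathcal S),\mathcal I)$. For a reachable pair $x=(U,s)$, let $[x]=([U],s)$, where $[U]=\{[u]\mid u\in U\}$.

**Lemma 3.1.** The map $x\mapsto[x]$ is monotone, preserves the initial pair, and satisfies $[x\cdot\theta]=[x]\cdot\theta$. Moreover, $x$ is chaotic if and only if $[x]$ is, and $x$ is rejected if and only if $[x]$ is.

*Proof.* Monotonicity is clear, and the next two claims follow from Proposition 2.1(2). Both $U$ and $[U]$ are closed under $\tau$-transitions. The refusals of such a set are the sets $Y$ for which $(\epsilon,Y)$ is a failure of one of its members. By Proposition 2.1(3), $U$ and $[U]$ therefore have the same refusals, and one contains a diverging state if and only if the other does. Finally, a set is empty if and only if its image is. ∎

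In particular, minimising the specification never increases the number of reachable pairs. On a valid refinement it can thus only slow down an algorithm that prunes. For breadth-first search, the pairs that escape pruning have a description that does not refer to the run.

**Theorem 3.2.** Fix an order on the outgoing transitions of each state of $\mathcal I$, and use it in every iteration. Then the breadth-first run on $(\min(\mathcal S),\mathcal I)$ pops the images of a subsequence of the pairs popped by the breadth-first run on $(\mathcal S,\mathcal I)$. In particular, it is not longer.

*Proof.* Order the paths from the initial state of $\mathcal I$ by length, and paths of equal length by their first differing transition. This is a well-order $\prec$, and $\pi'\prec\pi$ implies $\pi'\theta'\prec\pi\theta$. Call a path $\pi$ *admissible* if the pair $x_\pi=x_{\mathrm{init}}\cdot\pi$ is defined, that is, if no strict prefix leads to a chaotic pair. Call an admissible path $\pi$ *essential* if there is no admissible $\pi'\prec\pi$ with $x_{\pi'}\le x_\pi$. We make two observations.

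- Prefixes of essential paths are essential. Indeed, if $\pi\theta$ is admissible and $\pi'$ shows that $\pi$ is not essential, then by Lemma 2.3 the path $\pi'\theta$ shows that $\pi\theta$ is not essential.
- If $\pi$ is admissible but not essential, then the least admissible $\pi'$ with $x_{\pi'}\le x_\pi$ is essential and precedes $\pi$.

Disregard the rejection test for the moment, and label each pair that the run examines with the path along which it was found. Because *working* is a queue, these paths are examined in increasing order. By induction along $\prec$, exactly the essential paths are pushed. An essential path is examined by the first observation, and its pair is not covered by definition. Any other examined path has a covered pair by the second observation.

Let $\pi^*$ be the least admissible path leading to a rejected pair, if there is one. It is essential by Lemma 2.3. Hence the actual run pops, in increasing order, the pairs of the essential paths up to and including $\pi^*$, or of all essential paths if $\pi^*$ does not exist.

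By Lemma 3.1 the two instances have the same admissible paths and the same $\pi^*$. Since $x\mapsto[x]$ is monotone, a path that is essential for $\min(\mathcal S)$ is essential for $\mathcal S$. ∎

## 4. Exponential Anomalies

Theorem 3.2 extends neither to depth-first search nor to minimisation of the implementation. The following two theorems are proved at the end of this section. In both, $N\ge2$ and $n=N+4$.

**Theorem 4.1.** There are a specification $\mathcal S_N$ with $n$ states and implementations $\mathcal G_N$ and $\mathcal K_N$ with $O(n^2)$ states, all minimal and over seven actions, such that $\mathcal S_N\sqsubseteq\mathcal G_N$, $\mathcal S_N\sqsubseteq\mathcal K_N$, and the following hold.

1. Every depth-first run on $(\mathcal S_N,\mathcal G_N)$ and every breadth-first run on $(\mathcal S_N,\mathcal K_N)$ has length at least $2^{n-3}$.
2. For some $\mathcal S'_N$ with $n+1$ states and quotient $\mathcal S_N$, every depth-first run on $(\mathcal S'_N,\mathcal G_N)$ has length $O(n^2)$.
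3. For some $\mathcal G'_N$ with $|\mathcal G_N|+2$ states and quotient $\mathcal G_N$, every depth-first run on $(\mathcal S_N,\mathcal G'_N)$ has length $O(n^2)$.
4. For some $\mathcal K'_N$ with $O(n^2)$ states and quotient $\mathcal K_N$, every breadth-first run on $(\mathcal S_N,\mathcal K'_N)$ has length $O(n^2)$.

**Theorem 4.2.** On $(\mathcal S_N,\mathcal G_N)$, every depth-first run has length at least $2^{n-3}$ with early insertion and $O(n^2)$ with late insertion. For some $\mathcal H_N$ with $O(n^2)$ states, every depth-first run on $(\mathcal S_N,\mathcal H_N)$ has length $O(n^2)$ with early insertion and at least $2^{n-3}$ with late insertion.

### 4.1. The Specification

Our specification contains the shift register familiar from lower bounds for the subset construction [MF71], together with a switch that turns it on.

**Definition 4.3.** Let $\mathit{Act}=\{0,1,\mathsf{on},\mathsf{off},\mathsf{go},\mathsf{ret},\mathsf{chk}\}$. The LTS $\mathcal S_N$ has states $p,f,\bot,q_0,\dots,q_N$, of which $p$ is initial. Its transitions are the following, for $\alpha\in\mathit{Act}\setminus\{\mathsf{chk}\}$, $b\in\{0,1\}$ and $1\le i<N$:

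$$
\begin{array}{llll}
p\xrightarrow{\alpha}p, & p\xrightarrow{\tau}\bot, & p\xrightarrow{\mathsf{go}}\bot, & p\xrightarrow{\mathsf{on}}q_0,\\
q_0\xrightarrow{b}q_0, & q_0\xrightarrow{1}q_1, & q_i\xrightarrow{b}q_{i+1}, & q_N\xrightarrow{0}f,\\
f\xrightarrow{b}f, & f\xrightarrow{\mathsf{ret}}q_0, & f\xrightarrow{\mathsf{chk}}\bot.
\end{array}
$$

The LTS $\mathcal S'_N$ is obtained by redirecting $p\xrightarrow{\mathsf{go}}\bot$ to a second deadlock state $\bot'$.

The shortest weak trace ending in $\mathsf{chk}$ has length $1$ from $f$, length $N-i+2$ from $q_i$, and length $N+3$ from $p$. There is none from $\bot$. Hence $\mathcal S_N$ is minimal. It is strongly bisimilar to $\mathcal S'_N$, and is therefore its quotient.

A weak trace without $\mathsf{chk}$ leads in $\mathcal S_N$ to a set $\{p,\bot\}\cup X$ with $X\subseteq\{q_0,\dots,q_N,f\}$. We abbreviate the pair $(\{p,\bot\}\cup X,s)$ to $\langle X,s\rangle$. The actions change $X$ as follows.

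- The action $\mathsf{on}$ yields $\{q_0\}$, while $\mathsf{off}$ and $\mathsf{go}$ yield $\emptyset$.
- The action $\mathsf{ret}$ yields $\{q_0\}$ if $f\in X$, and $\emptyset$ otherwise.
- Bits leave $\emptyset$ unchanged.
- A word $v=v_1\cdots v_\ell$ of bits turns $\{q_0\}$ into a set $R(v)$. This set contains $q_0$. For $1\le i\le N$, it contains $q_i$ if and only if $i\le\ell$ and $v_{\ell+1-i}=1$. It contains $f$ if and only if $v_j=1$ and $v_{j+N}=0$ for some $j$.

We call $\langle X,s\rangle$ *passive* if $X=\emptyset$ and *active* if $q_0\in X$. Reachable passive pairs will be undominated in all our instances.

None of our LTSs has a diverging state, and $\bot$ refuses everything. So no pair is chaotic, and $\langle X,s\rangle$ is rejected if and only if $s$ enables $\mathsf{chk}$ and $f\notin X$. The runs are therefore the same in all three semantics. The implementations in this section do not use $\mathsf{chk}$, so they all refine $\mathcal S_N$ and $\mathcal S'_N$.

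### 4.2. Depth-First Search

The implementation has two halves. Each contains a grid that is cheap to explore with passive pairs and expensive with active ones. Entering either half passively leads to an active entry into the other.

**Definition 4.4.** The LTS $\mathcal G_N$ has an initial state $o$ and two halves. Half $i\in\{1,2\}$ consists of *grid states* $t_i(j,w)$ for $0\le w\le j\le N$ and *chain states* $z_i(h)$ for $0\le h\le 2N+i$. We call $j$ the *level* of $t_i(j,w)$, and write $r_i=t_i(0,0)$, $g_i=z_i(0)$ and $i'=3-i$. The transitions are the following, for $b\in\{0,1\}$, $j<N$ and $h>0$:

$$
\begin{array}{lll}
o\xrightarrow{\mathsf{go}}g_i, & g_i\xrightarrow{\mathsf{ret}}r_i, & r_i\xrightarrow{\mathsf{on}}r_{i'},\\
t_i(j,w)\xrightarrow{b}t_i(j+1,w+b), & t_i(N,w)\xrightarrow{\mathsf{off}}z_i(2w+i), & z_i(h)\xrightarrow{\mathsf{ret}}z_i(h-1).
\end{array}
$$

The LTS $\mathcal G'_N$ has two further states $g'_i$ with $g'_i\xrightarrow{\mathsf{ret}}r_i$, and its $\mathsf{go}$-transitions lead to $g'_i$ instead of $g_i$.

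In $\mathcal G_N$, only $o$ enables $\mathsf{go}$. Only $t_i(j,w)$ has the trace $0^{N-j}\,\mathsf{off}\,\mathsf{ret}^{2w+i+1}\,0$, and only $z_i(h)$ has the trace $\mathsf{ret}^{h+1}\,0^N\,\mathsf{off}\,\mathsf{ret}^{i+1}\,0$. So $\mathcal G_N$ is minimal, and it is the quotient of the strongly bisimilar $\mathcal G'_N$.

The reachable pairs of $(\mathcal S_N,\mathcal G_N)$ are the passive pairs and the active pairs

$$A_i(v)=\langle R(v),\,t_i(|v|,w)\rangle,$$

where $v$ is a word of at most $N$ bits and $w$ is its number of ones. Distinct words with the same length and number of ones give distinct sets $R(v)$ of the same size. Hence the only reachable pair strictly below $A_i(v)$ is the passive pair with the same implementation state.

We call the two successors of the initial pair the *entry pairs*. They are $\langle\emptyset,g_i\rangle$ in $(\mathcal S_N,\mathcal G_N)$. In $(\mathcal S'_N,\mathcal G_N)$ they are $(\{p,\bot,\bot'\},g_i)$, and in $(\mathcal S_N,\mathcal G'_N)$ they are $\langle\emptyset,g'_i\rangle$. These are the only additional reachable pairs of the latter two instances.

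**Lemma 4.5.** Every depth-first run on $(\mathcal S_N,\mathcal G_N)$ with early insertion has length at least $2^{N+1}$.

*Proof.* The first iteration pushes both entry pairs. Let $\langle\emptyset,g_i\rangle$ be the one popped next, and consider its excursion. The pair $\langle\emptyset,g_{i'}\rangle$ lies at the bottom of the stack and is covered, so it is not popped during this excursion. A passive pair of grid $i'$ is a successor only of $\langle\emptyset,g_{i'}\rangle$ or of another passive pair of grid $i'$. Thus no such pair is pushed before the excursion ends, and until then $A_{i'}(v)$ can only be covered by itself.

During the excursion $\langle\emptyset,r_i\rangle$ is popped, and it has the successor $A_{i'}(\epsilon)$. By induction on $|v|$, each of the $2^{N+1}-1$ pairs $A_{i'}(v)$ is pushed and popped during the excursion. The initial pair accounts for one more iteration. ∎

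The entry pair at the bottom of the stack blocks the only route to the passive pairs of grid $i'$. Each of the following small changes opens that route.

**Lemma 4.6.** Every depth-first run pushes at most $|\mathcal G_N|+2N+3$ distinct pairs in each of these cases:

- (a) on $(\mathcal S'_N,\mathcal G_N)$ with early insertion;
- (b) on $(\mathcal S_N,\mathcal G'_N)$ with early insertion;
- (c) on $(\mathcal S_N,\mathcal G_N)$ with late insertion.

*Proof.* It suffices to show that at most $2N+1$ distinct active pairs are pushed.

The second iteration pops the entry pair of some half $i$, and the third pops $\langle\emptyset,r_i\rangle$. From then on $A_i(\epsilon)$ is covered, so no active pair of grid $i$ is ever pushed. The third iteration pushes $A_{i'}(\epsilon)$. Half $i'$ can only be entered through this pair or through its entry pair, and the latter lies at the bottom of the stack. When $A_{i'}(\epsilon)$ is first popped, these two are therefore the only pairs of half $i'$ that have been pushed.

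The run now descends through grid $i'$, one level per iteration. Indeed, the pair popped at level $j<N$ pushes exactly its two successors at level $j+1$, since no pair at that level has been pushed before and $A_i(\epsilon)$ is covered. When level $N$ is reached, $2N+1$ active pairs have been pushed. The run continues along the chain, where each pair has a single successor, until it examines $\langle\emptyset,g_{i'}\rangle$.

This pair is not covered. In case (a) the entry pair is strictly larger, in case (b) it has a different implementation state, and in case (c) it has not been popped. So $\langle\emptyset,g_{i'}\rangle$ is pushed and popped, followed by $\langle\emptyset,r_{i'}\rangle$.

By Lemma 2.5(1), all passive pairs of grid $i'$ are popped during the excursion of $\langle\emptyset,r_{i'}\rangle$. No active pair is pushed during that excursion, because the only active successors of passive pairs are $A_1(\epsilon)$ and $A_2(\epsilon)$, and both are covered. After the excursion, all active pairs of grid $i'$ are covered. ∎

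For the opposite separation, let $\mathcal H_N$ be the restriction of $\mathcal G_N$ to the grid states, extended with an initial state $o$ and transitions $o\xrightarrow{\mathsf{go}}r_1$ and $o\xrightarrow{\mathsf{go}}r_2$.

**Lemma 4.7.** Every depth-first run on $(\mathcal S_N,\mathcal H_N)$ has length at most $|\mathcal H_N|$ with early insertion, and at least $2^{N+1}$ with late insertion.

*Proof.* The first iteration pushes $\langle\emptyset,r_1\rangle$ and $\langle\emptyset,r_2\rangle$. With early insertion these cover $A_1(\epsilon)$ and $A_2(\epsilon)$, so only passive pairs are pushed.

With late insertion, let $\langle\emptyset,r_i\rangle$ be popped in the second iteration. No passive pair of grid $i'$ is reachable from it, so none is popped before its excursion ends. As in Lemma 4.5, all pairs $A_{i'}(v)$ are popped during this excursion. ∎

### 4.3. Breadth-First Search

Minimising the implementation removes inert $\tau$-transitions, and thereby changes distances. Let $\mathcal K_N$ be the restriction of $\mathcal G_N$ to half 1, extended with an initial state $o$ and transitions $o\xrightarrow{\mathsf{on}}r_1$ and $o\xrightarrow{\mathsf{go}}z_1(N)$. The traces listed after Definition 4.4 show that $\mathcal K_N$ is minimal.

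Obtain $\mathcal K'_N$ by replacing $o\xrightarrow{\mathsf{on}}r_1$ with a path

$$o\xrightarrow{\mathsf{on}}d_1\xrightarrow{\tau}\cdots\xrightarrow{\tau}d_{N+2}\xrightarrow{\tau}r_1$$

through new states. These are all equivalent to $r_1$, so the quotient of $\mathcal K'_N$ is $\mathcal K_N$.

**Lemma 4.8.** Every breadth-first run has length at least $2^{N+1}$ on $(\mathcal S_N,\mathcal K_N)$, and at most $|\mathcal K'_N|$ on $(\mathcal S_N,\mathcal K'_N)$.

*Proof.* In both instances $\langle\emptyset,r_1\rangle$ has distance $N+2$, and the other passive grid pairs have larger distances. On $(\mathcal S_N,\mathcal K_N)$, no passive grid pair has therefore been pushed while pairs of depth at most $N$ are expanded. By induction on $|v|$, every $A_1(v)$ is pushed, with depth $|v|+1$.

On $(\mathcal S_N,\mathcal K'_N)$, the only reachable predecessor of $A_1(\epsilon)$ is $\langle\{q_0\},d_{N+2}\rangle$, which has distance $N+2$. By Lemma 2.6, $\langle\emptyset,r_1\rangle$ is covered when this predecessor is popped, and hence so is $A_1(\epsilon)$. No active grid pair is pushed, which leaves one pair per implementation state. ∎

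*Proof of Theorems 4.1 and 4.2.* All implementations have $O(N^2)$ states and out-degree at most three, and $2^{N+1}=2^{n-3}$. The bounds follow from Lemmas 4.5–4.8 and Lemma 2.5(2). ∎

## 5. Hardness of Minimised Instances

The examples of Section 4 defeat one search strategy at a time. One might try to avoid them by interleaving strategies, by preferring small sets, or by using an altogether different algorithm. The next theorem is an obstacle to all such attempts.

A *branching program* over $N$ Boolean variables is a directed acyclic graph with a source, an accepting sink and a rejecting sink. Every node other than a sink queries one variable and has one outgoing edge for each answer. The program is *satisfiable* if some assignment leads to the accepting sink. A CNF formula translates into a branching program of linear size, so satisfiability is NP-complete.

**Theorem 5.1.** From a branching program $B$ over $N\ge2$ variables, in which the accepting sink is reachable as a node of the graph, one can construct in polynomial time minimal LTSs $\mathcal I^+_B$ and $\mathcal I^-_B$ with the following properties.

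1. $\mathcal S_N\sqsubseteq\mathcal I^-_B$ holds if and only if $B$ is unsatisfiable.
2. $\mathcal S_N\sqsubseteq\mathcal I^+_B$ holds. If $B$ is satisfiable, then a satisfying assignment can be read off from every run on $(\mathcal S_N,\mathcal I^+_B)$, whatever rule is used to select pairs from *working*.
3. Let $B$ be satisfiable and $\mathcal I\in\{\mathcal I^+_B,\mathcal I^-_B\}$. There are LTSs of polynomial size, $\mathcal S'$ with quotient $\mathcal S_N$ and $\mathcal I',\mathcal I''$ with quotient $\mathcal I$, such that the following runs all have length $O(|\mathcal I|^2)$:
   - every depth-first run on $(\mathcal S',\mathcal I)$ or $(\mathcal S_N,\mathcal I')$, with early or late insertion;
   - every breadth-first run on $(\mathcal S_N,\mathcal I'')$.

The condition on the accepting sink only excludes programs that are trivially unsatisfiable. We prove the theorem in three lemmas.

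### 5.1. Encoding Satisfiability

Let $B$ have $m$ nodes, and let $L=(N+1)\,m\,N$. We divide a word in $\{0,1\}^L$ into $N+1$ *sweeps*, and each sweep into $m$ *blocks* of $N$ bits. A sweep is *accepted* if $B$ reaches the accepting sink when, for each $t$, its $t$-th query is answered according to the $t$-th block. Let $W$ be the set of words all of whose sweeps are accepted. It is not empty, because the answers to different queries need not be consistent.

The set $W$ is recognised by a deterministic automaton with $O(mL)$ states. This automaton records the position in the word, the current node of $B$, and whether the current block has answered its query. Minimise the automaton and delete its rejecting sink. The remaining states fall into *layers* $0,\dots,L$. Layer $0$ consists of a single state $r$, and layer $L$ of a single state $z$. Every state other than $z$ has one or two transitions, which lead to the next layer.

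The LTS $\mathcal I^+_B$ consists of this automaton, a new initial state $o$, and the transitions $o\xrightarrow{\mathsf{on}}r$ and $z\xrightarrow{\mathsf{ret}}r$. The LTS $\mathcal I^-_B$ has in addition a transition $z\xrightarrow{\mathsf{chk}}\mathit{stop}$ to a new deadlock state. Both are minimal: each layered state is identified by the nonempty set of bit words $v$ for which it has the trace $v\,\mathsf{ret}$, this set is empty for $o$ and $\mathit{stop}$, and only $o$ enables $\mathsf{on}$.

Call a word $v\in W$ *clean* if $f\notin R(v)$.

**Lemma 5.2.** A clean word exists if and only if $B$ is satisfiable, and every clean word has a block that satisfies $B$. Moreover, items 1 and 2 of Theorem 5.1 hold.

*Proof.* A word in $W$ is clean if and only if its sequence of blocks is bitwise non-decreasing. Such a sequence changes at most $N$ times, so one of the $N+1$ sweeps consists of equal blocks. That block satisfies $B$. Conversely, repeating a satisfying assignment $(N+1)m$ times gives a clean word.

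From $\langle\{q_0\},r\rangle$, the trace $v\,\mathsf{ret}$ with $v\in W$ leads to $\langle\emptyset,r\rangle$ if $v$ is clean, and back to $\langle\{q_0\},r\rangle$ otherwise. So a pair $\langle X,z\rangle$ with $f\notin X$ is reachable if and only if there is a clean word. This proves item 1.

As $\mathcal I^+_B$ does not use $\mathsf{chk}$, it refines $\mathcal S_N$. If $B$ is satisfiable, then $\langle\emptyset,r\rangle$ is reachable and undominated, so by Lemma 2.4 every run pushes it. The path along which it was found spells $\mathsf{on}\,v^{(1)}\,\mathsf{ret}\cdots v^{(k)}\,\mathsf{ret}$, and one of the words $v^{(j)}$ is clean. This proves item 2. ∎

In the next two subsections, $B$ is satisfiable and $u=u_1\cdots u_L$ is a fixed clean word.

### 5.2. Steering Depth-First Search

Redundant states cannot prevent a run from deviating from $u$. They can, however, record where it deviated. When the run next returns to $r$, we give it a fresh copy of the path along $u$, in which all earlier deviations lead to covered pairs. Each deviation can then be made only once.

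The recording is done by a deterministic *monitor*. It has states $\mu(d,j)$ for $0\le d,j\le L$ and $\nu(d)$ for $1\le d\le L$, and its initial state is $\mu(0,0)$. For $j<L$ and $b\in\{0,1\}$, its transition function is given by

$$
\begin{array}{ll}
\delta(\mu(d,j),u_{j+1})=\mu(d,j+1), &\quad \delta(\mu(d,j),1-u_{j+1})=\nu(j+1),\\
\delta(\nu(d),b)=\nu(d), &\quad \delta(\nu(d),\mathsf{ret})=\mu(d,0).
\end{array}
$$

All other values of $\delta$ are $\mu(0,0)$.

The monitor can be placed in either input.

- The specification $\mathcal S'$ is obtained from $\mathcal S_N$ by replacing $p$ with a copy $p_\sigma$ for each monitor state $\sigma$. The loops of $p$ become $p_\sigma\xrightarrow{\alpha}p_{\delta(\sigma,\alpha)}$, each copy keeps the other three transitions of $p$, and $p_{\mu(0,0)}$ is initial.
- The implementation $\mathcal I'$ has states $(s,\sigma)$ and initial state $(o,\mu(0,0))$. It has a transition $(s,\sigma)\xrightarrow{\alpha}(s',\delta(\sigma,\alpha))$ whenever $s\xrightarrow{\alpha}s'$ in $\mathcal I$.

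Since $\delta$ is total, $\mathcal S'$ is strongly bisimilar to $\mathcal S_N$, and $\mathcal I'$ to $\mathcal I$.

**Lemma 5.3.** Every depth-first run on $(\mathcal S',\mathcal I)$ or $(\mathcal S_N,\mathcal I')$, with early or late insertion, has length $O(|\mathcal I|^2)$.

*Proof.* By Lemma 2.5(2) it suffices to bound the number of distinct pushed pairs. We first treat $\mathcal I=\mathcal I^+_B$, where every run returns true.

In both instances a reachable pair amounts to a triple $\langle X,\sigma,s\rangle$, with $X$ as in Section 4.1, $\sigma$ a monitor state and $s$ a state of $\mathcal I$. Two triples are comparable only if they agree on $\sigma$ and $s$, and they are then ordered by inclusion of $X$. The two instances thus have the same runs. We leave the initial triple out of the following classification.

Every reachable triple is obtained by reading a prefix $v$ of a word in $W$, either from an active *start* $y_d=\langle\{q_0\},\mu(d,0),r\rangle$ or from a passive start $\langle\emptyset,\mu(d,0),r\rangle$. It is active or passive accordingly. If $v$ is a prefix of $u$, we say that the triple is *on track*. Otherwise $v$ first differs from $u$ at some position $c$. The monitor state is then $\nu(c)$, and we say that the triple has *colour* $c$. A coloured triple does not depend on the index $d$ of the start. We record three consequences.

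- (i) Passive triples are undominated and have only passive successors. Every coloured triple lies above a passive triple that is reachable from each passive start.
- (ii) The only reachable triple that can lie strictly below an active on-track triple is passive. For $j\ge1$, the active triple with monitor state $\mu(d,j)$ has just one reachable predecessor, namely the active triple with monitor state $\mu(d,j-1)$.
- (iii) There is at most one active triple of colour $c$ in layer $c$. We call it $x_c$. All other active triples of colour $c$, and the start $y_c$, are successors only of active triples of colour $c$.

There are at most $2(L+1)^2$ on-track triples and at most $L\,|\mathcal I|$ passive coloured triples. It remains to count the active coloured triples that are pushed. Let the *first phase* consist of all iterations up to and including the first one that pushes a passive triple.

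*Claim 1. If $y_d$ is popped for the first time during the first phase, then the first phase ends during its excursion.*

Suppose it does not. By (ii), the active triples with monitor states $\mu(d,1),\dots,\mu(d,L)$ have not been pushed before the excursion, and during it each can only be covered by itself. By induction they are all popped during the excursion. The last one is $\langle R(u),\mu(d,L),z\rangle$. Since $u$ is clean, its successor is passive. This successor is not covered and is pushed, a contradiction.

As $y_0$ is popped in the second iteration, Claim 1 shows in particular that the first phase ends.

*Claim 2. For each colour $c$, at most $L$ iterations of the first phase pop a triple of colour $c$.*

Suppose there is such an iteration. By (iii), the first one pops $x_c$, and at that moment neither $y_c$ nor any other triple of colour $c$ has been pushed.

Suppose that a triple of colour $c$ in layer $j<L$ is popped while no triple of that colour in a later layer has been pushed. Its first successor is then not covered, so the next iteration pops a triple of colour $c$ in layer $j+1$. Hence $L-c+1\le L$ consecutive iterations pop triples of colour $c$ in layers $c,\dots,L$.

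The last of these triples has a single successor. If that successor is passive, it is pushed and the first phase ends. Otherwise it is $y_c$, which is not covered, and is pushed and popped at once. By Claim 1, the rest of the first phase lies within the excursion of $y_c$. Throughout this excursion $x_c$ is covered, since it has been popped. By (iii), no active triple of colour $c$ is pushed during the excursion, and therefore none is popped. This proves Claim 2.

An active coloured triple that is pushed in the first phase is some $x_c$, or is pushed in one of the at most $L^2$ iterations counted by Claim 2. There are thus at most $L+2L^2$ of them.

The first passive triple to be pushed is a successor of an active triple, so it arises from the $\mathsf{ret}$-transition of $z$. It is therefore a passive start and the only successor in its iteration, and it is popped next. Only passive triples are pushed during its excursion, and by Lemma 2.5(1) all triples reachable from it are popped. By (i), all coloured triples are covered afterwards. So no active coloured triple is pushed after the first phase.

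Altogether, at most

$$1+2(L+1)^2+L\,|\mathcal I|+L+2L^2=O(|\mathcal I|^2)$$

distinct pairs are pushed.

For $\mathcal I=\mathcal I^-_B$, only one further pair can be pushed, namely the pair with first component $\{\bot\}$ that is reached by $\mathsf{chk}$. It has no successors and is incomparable to all triples. If we disregard it, the run follows a run for $\mathcal I^+_B$ until it pops a rejected pair and stops. The same bound therefore applies, increased by one. ∎

### 5.3. Steering Breadth-First Search

For breadth-first search it suffices to delay all deviations from $u$. Let $s_0=r,s_1,\dots,s_L=z$ be the states of $\mathcal I$ along $u$. We obtain $\mathcal I''$ from $\mathcal I$ in three steps.

- Add states $h_0,\dots,h_L$ with transitions $h_j\xrightarrow{u_{j+1}}h_{j+1}$ for $j<L$ and $h_L\xrightarrow{\mathsf{ret}}r$.
- Redirect the $\mathsf{on}$-transition of $o$ to $h_0$.
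- Connect each $h_j$ to $s_j$ by a path of $2L+2$ transitions labelled $\tau$, through new states.

Relate every old state to itself, and relate $h_j$ and the states on its $\tau$-path to $s_j$. Each visible transition of $h_j$ is matched by $s_j$, and each transition of $s_j$ is matched after following the $\tau$-path to its end. This gives a branching bisimulation between $\mathcal I''$ and $\mathcal I$. Neither LTS has a diverging state, so the quotient of $\mathcal I''$ is $\mathcal I$.

**Lemma 5.4.** Every breadth-first run on $(\mathcal S_N,\mathcal I'')$ has length at most $|\mathcal I''|=O(|\mathcal I|^2)$.

*Proof.* The state $o$ and each new state are reached by a unique path, and so occur in one reachable pair each. Since $u$ is clean, $\langle\emptyset,r\rangle$ has distance at most $L+2$. Hence, for every layered state $s$, the pair $\langle\emptyset,s\rangle$ has distance at most $2L+2$.

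Suppose that an active pair with a layered state is pushed. The first such pair is a successor of the pair at the last new state of one of the $\tau$-paths. That pair has distance at least $2L+2$. By Lemma 2.6, all passive pairs with layered states are covered when it is popped, and so is its successor, a contradiction.

In particular, no pair with state $\mathit{stop}$ is pushed. So at most one pair is pushed per state of $\mathcal I''$. ∎

*Proof of Theorem 5.1.* Items 1 and 2 are part of Lemma 5.2. Item 3 follows from Lemmas 5.3 and 5.4. ∎

### 5.4. Consequences

A *checker* is any deterministic algorithm that correctly decides $\sqsubseteq$ on all instances. By Theorem 5.1(3), the instances in the following corollary arise by minimisation from instances that the algorithms of [LGW21] solve in polynomial time. This holds in each of the three anomalous cases of the table in Section 1.

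**Corollary 5.5.** Suppose that one of the following takes polynomial time:

- some checker, on the instances $(\mathcal S_N,\mathcal I^-_B)$ with $B$ satisfiable;
- Algorithm 1 with some deterministic rule for selecting pairs and ordering successors, on the valid instances $(\mathcal S_N,\mathcal I^+_B)$ with $B$ satisfiable, where the time spent on the rule is counted.

Then $\mathsf P=\mathsf{NP}$. If it instead takes time $2^{(1-\varepsilon)n}$ times a polynomial, where $n=|\mathcal S_N|$ and $0<\varepsilon<1$, then satisfiability of branching programs with $N$ variables and $m$ nodes is decidable in time $2^{(1-\varepsilon)N}\,\mathrm{poly}(m,N)$.

*Proof.* Given any $B$, construct the instance and run the algorithm until the assumed time bound expires. In the first case, $B$ is satisfiable if and only if the checker has returned false. In the second case, $B$ is satisfiable if and only if the run has pushed $\langle\emptyset,r\rangle$, by the proof of Lemma 5.2. Finally, $n=N+4$. ∎

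Every run with early insertion has length at most $2^n|\mathcal I|$. So an exponential improvement on the trivial bound for these instances would give one on exhaustive search for branching programs. We reduce from branching programs, rather than from formulas of bounded clause width, because the latter are now known to admit subexponential algorithms [Ope26].

We finish with the characterisation announced in the introduction. Let $\|\mathcal S,\mathcal I\|$ be the size of an instance, and let $D(\mathcal S,\mathcal I)$ be the length of its *longest* depth-first run. Consider a checker with running time $T$.

- It is *competitive* if $T(\mathcal S,\mathcal I)$ is bounded by a polynomial in $\|\mathcal S,\mathcal I\|+D(\mathcal S,\mathcal I)$.
- It *tolerates minimisation* if $T(\min(\mathcal S),\mathcal I)$ is bounded by a polynomial in $\|\mathcal S,\mathcal I\|+T(\mathcal S,\mathcal I)$, for every numbering of the states of $\min(\mathcal S)$.

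**Corollary 5.6.** For each of the three semantics, a competitive checker that tolerates minimisation exists if and only if $\mathsf P=\mathsf{NP}$.

*Proof.* ($\Longrightarrow$) Let $B$ be satisfiable. By Theorem 5.1(3), a competitive checker takes polynomial time on $(\mathcal S',\mathcal I^-_B)$. If it tolerates minimisation, it also takes polynomial time on $(\mathcal S_N,\mathcal I^-_B)$. Now apply Corollary 5.5.

($\Longleftarrow$) Call a *certificate* for an instance either a closed set, or a sequence of successive pairs from the initial pair to a rejected pair. Certificates can be verified in polynomial time, and they determine the answer by Theorem 2.2 and Lemma 2.4. Let $\gamma(\mathcal S,\mathcal I)$ be the least number of pairs in a certificate for $(\min(\mathcal S),\mathcal I)$.

Our checker minimises $\mathcal S$, and then asks for $t=1,2,\dots$ whether there is a certificate of the first kind, or one of the second kind, with at most $t$ pairs. With $t$ in unary these questions are in NP. If $\mathsf P=\mathsf{NP}$, the running time is therefore at least $\gamma(\mathcal S,\mathcal I)$ and at most polynomial in $\|\mathcal S,\mathcal I\|+\gamma(\mathcal S,\mathcal I)$. Since $\gamma(\min(\mathcal S),\mathcal I)=\gamma(\mathcal S,\mathcal I)$, the checker tolerates minimisation.

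The pairs popped by any depth-first run on $(\mathcal S,\mathcal I)$ contain a certificate for that instance. By Lemma 3.1, its image is a certificate for $(\min(\mathcal S),\mathcal I)$. Thus $\gamma(\mathcal S,\mathcal I)\le D(\mathcal S,\mathcal I)$, and the checker is competitive. ∎

## 6. Conclusion

Of the four ways to combine the antichain algorithms of [LGW21] with minimisation of one input, exactly one comes with a guarantee: breadth-first search, with a fixed transition order, on a minimised specification. In the other three, minimisation can turn a quadratic number of iterations into an almost exhaustive exploration, for every transition order. It can also turn instances that are solved in polynomial time into instances that no checker solves in polynomial time, unless $\mathsf P=\mathsf{NP}$. For depth-first search, early and late insertion are exponentially incomparable.

These are worst-case results, and they do not conflict with the measurements in [LGW21]. A tool that wants a guarantee outside the safe case can keep the original instance and explore it alongside the minimised one. Our lower bound for arbitrary checkers uses failing refinements. For valid refinements we have proved it only for Algorithm 1, with an arbitrary selection rule.
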